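\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\pt}[1]{\underline{\textbf{#1}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Determinant Maximization Yields Nearly Optimal Sum of Squares Lyapunov Functions for Codimension One Hyperbolic Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-Squares (SOS) programming encloses an attractor in the $1$-sublevel set of a polynomial Lyapunov function, and shrinks this set by maximizing the determinant of a Gram matrix. We determine the accuracy of this heuristic for polynomial ODEs with a transitive hyperbolic strange attractor whose stable direction is one-dimensional, on a compact domain inside the basin of attraction. This covers the uniformly hyperbolic strange attractors in three dimensions, but not the Lorenz attractor. At degree $2d$, the volume of the computed set is within a power of $\log d$ of the least volume attainable by any polynomial of that degree satisfying the same Lyapunov inequality. Up to such a factor, both equal the volume of the set where the pluricomplex Green function of the attractor is at most $1/d$. Both are $d^{-\kappa+o(1)}$, and we give a variational formula for $\kappa$ in terms of entropy, the stable Lyapunov exponent, and the Green functions of the Cantor sets in which the attractor meets its stable manifolds. If these sets have dimension $s$, then $1-s<\kappa\le(1-s)/s$.
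\end{abstract}

\section{Introduction}
This paper concerns Ordinary Differential Equations (ODEs)
\begin{equation}\label{ode}
\dot x(t)=f(x(t)),
\end{equation}
where $f:\R^n\to\R^n$ is polynomial. We write $\phi_t$ for the flow and $\Lf V:=\nabla V^Tf$. An attractor $A$ of such an ODE is rarely known in closed form, so one looks for a small set that provably contains it.

Jones and Peet~\cite{JP} proposed the following approach. Let $\Omega=\{g_\Omega\ge0\}$ be a compact neighbourhood of $A$ inside its basin of attraction. If
\begin{equation}\label{lyap}
\Lf V(x)\le 1-V(x)\quad\text{for all }x\in\Omega
\end{equation}
and $V>1$ on $\partial\Omega$, then $S(V):=\{x\in\Omega:V(x)\le1\}$ contains $A$ and is itself an attractor set. They proved that Sum-of-Squares (SOS) polynomials $V$ make $\vol(S(V)\setminus A)$ arbitrarily small. Since this volume is not a tractable objective, they followed~\cite{MLB} and maximized a determinant instead. With $z_d$ the vector of monomials of degree at most $d$, and a fixed $\alpha>0$, the program is
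\begin{align}\label{sdp}
\sup\ &\det P\quad\text{such that}\quad V=z_d^TPz_d,\ P\succeq0,\\ \nonumber
&1-V-\Lf V=s_0+s_1g_\Omega,\\ \nonumber
&V-1-\alpha=s_2+p\,g_\Omega.
\end{align}
Here $s_0,s_1,s_2$ are SOS and $p$ is a polynomial. We allow these multipliers degree $3d$. Any larger bound gives the same results.

Two questions are left open in~\cite{JP}. 1) How small can $S(V)$ be at a given degree? 2) How much is lost by replacing the volume with a determinant, and Eq.~\eqref{lyap} with an SOS identity? Their Lorenz computation, in which the set became too thin to plot at degree ten, suggests that the answers for strange attractors are not those of ordinary approximation theory.

We answer both questions when $A$ is a transitive hyperbolic strange attractor with a one-dimensional stable direction (Assumption~\ref{ass}). Such a set has zero volume, so the best possible error is
\[
E_d:=\inf\{\vol S(V):\deg V\le2d,\ V\text{ satisfies Eq.~\eqref{lyap}}\}.
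\]
Let $G$ be the pluricomplex Green function of $A$, defined in Eq.~\eqref{green}, and let $v(t):=\vol\{x\in\Omega:G(x)\le t\}$. Theorem~\ref{thm:main} shows that, for large $d$, a solution $V_d$ of Opt.~\eqref{sdp} satisfies
\begin{equation}\label{main}
\frac{v(1/d)}{(\log d)^{C}}\le E_d\le\vol S(V_d)\le(\log d)^Cv(1/d).
\end{equation}
Thus the two replacements together cost at most a power of $\log d$. Theorem~\ref{thm:exp} shows that each quantity in Eq.~\eqref{main} is $d^{-\kappa+o(1)}$, where
\begin{equation}\label{kappa}
\kappa:=\inf_\mu\frac{\chi(\mu)-h(\mu)}{\beta(\mu)}.
\end{equation}
The infimum is over ergodic measures on $A$. Here $h$ is entropy, $\chi$ is the stable contraction rate, and $\beta$ is the decay rate of a Green function on the stable manifolds. It follows that $S(V_d)$ is smaller, by a power of $d$, than the $1/d$-neighbourhood of $A$.

Convergent SOS methods with linear objectives were given by Schlosser and Korda~\cite{SK} and by Schlosser~\cite{Sch}, and Goluskin~\cite{Gol} bounded extrema over attractors. These works give no rate. Rates for several other moment-SOS problems appear in~\cite{STL}. For exponentially stable equilibria, upper bounds on the degree of a Lyapunov function are proved in~\cite{PP}, and worst-case matching lower bounds in~\cite{ZZG}. Effective versions of Putinar's theorem~\cite{BM,ZG} depend on the ratio of the maximum of a polynomial to its minimum. That ratio can be exponential in $d$ for our Lyapunov functions, so we build their certificates directly.

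Several of our tools are borrowed. Comparing a determinant maximizer with every other feasible matrix goes back to John~\cite{John}. Sums of squares that are small on a set and grow off it underlie support estimation by Christoffel functions~\cite{LP}. Averaging $\log|\cdot|$ over the leaves of a lamination is the device of~\cite{BLS}, and the distortion bound for disjoint holomorphic graphs is that of~\cite{MSS}. The self-similarity of Green functions of Cantor sets was studied by Carleson~\cite{Car}. Extension from the diagonal is used as in~\cite{DEL}. The new steps are that $G$ contracts along the flow, that this contraction yields SOS certificates of nearly linear degree, and that Eq.~\eqref{lyap} limits the number of zeros $1-V$ can have near $A$.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:slice} describes the attractor. The Green function is estimated in Section~\ref{sec:green}. Section~\ref{sec:conv} proves a converse Lyapunov theorem and Section~\ref{sec:low} the matching lower bound. These are applied to Opt.~\eqref{sdp} in Section~\ref{sec:det}, and $\kappa$ is computed in Section~\ref{sec:exp}. We conclude in Section~\ref{sec:conc}. Quoted results and two technical lemmas are in the Appendix.

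\section{Notation}\label{sec:not}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $f,A,g_\Omega,\alpha$ and on parameters that have been fixed. We write $X\asymp Y$ if $cY\le X\le CY$. The length of $I\subset\R$ is $|I|$. We abbreviate plurisubharmonic to psh, and set
\[
\mcl Q_k:=\{s_0+s_1g_\Omega: s_0,s_1\text{ SOS of degree at most }k\}.
\]
The pluricomplex Green function of $A$ is defined on $\C^n$ by
\begin{equation}\label{green}
G(z):=\sup\Big\{\frac{\log|p(z)|}{\deg p}:\deg p\ge1,\ \max_A|p|\le1\Big\},
\end{equation}
where $p$ ranges over complex polynomials. Hence
\begin{equation}\label{BW}
|p(z)|\le e^{G(z)\deg p}\max_A|p|.
\end{equation}

\section{Hyperbolic Attractors are Described by Their Stable Slices}\label{sec:slice}
The following assumption is in force throughout.

\begin{assum}\label{ass}
The field $f$ is polynomial. The set $A$ is compact, invariant and asymptotically stable, and has a dense forward orbit. It contains no equilibrium and is not a periodic orbit. It is hyperbolic, with splitting $E^s\oplus\R f\oplus E^u$ and $\dim E^s=1$. The set $\Omega=\{g_\Omega\ge0\}$, with $g_\Omega$ polynomial, is a compact neighbourhood of $A$ in its basin of attraction, and $\partial\Omega=\{g_\Omega=0\}$.
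\end{assum}

For $n=3$ the condition $\dim E^s=1$ follows from the others. Examples are obtained by suspending Plykin's attractor~\cite{Ply} in a solid torus and approximating the field by a polynomial, since hyperbolic attractors persist under $C^1$ perturbation.

We first collect standard facts in the form we need.

\begin{lem}\label{lem:hyp}
There are $L,\lambda,\eps_0>0$ and holomorphic embeddings $\sigma_a:\{|\zeta|<10\}\to\C^n$, for $a\in A$, with $\sigma_a(0)=a$. They parametrize small complexified strong stable manifolds, map real points into $\Omega$, and depend continuously on $a$ up to the sign of $\zeta$. With $\Gamma_a:=\{\xi\in(-10,10):\sigma_a(\xi)\in A\}$, the following hold uniformly in $a$.
\begin{enumerate}
\item[(H1)] For $t\ge0$, $\phi_t(\sigma_a(\zeta))=\sigma_{\phi_t(a)}(\pm r_t(a)\zeta)$, where $r_t(a)\in[e^{-Lt},e^{-\lambda t}]$ is the contraction of $E^s$ in an adapted norm. If $\xi\in\Gamma_a\cap[-9,9]$ and $0<\rho\le1/20$, then $\sigma_a(\xi\pm\rho\zeta)=\phi_T(\sigma_b(\zeta))$ for some $b\in A$ and $0\le T\le C\log(1/\rho)$.
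\item[(H2)] There are uniform holomorphic coordinates $(y,\zeta)\in\C^{n-1}\times\C$, with $|y|<1$ and $|\zeta|<10$, real at real points, in which $\sigma_a(\zeta)=(0,\zeta)$. Through each $\xi\in\Gamma_a\cap[-8,8]$ passes a holomorphic graph $\zeta=\psi_\xi(y)$ with $|\psi_\xi(y)-\xi|\le|y|$. These graphs are disjoint. Their points over real $y$ lie in $A$, and include all points of $A$ with $|\zeta|\le7$.
\item[(H3)] For $b\in A$ and $0<\eps<1/2$, some point of $A$ on the unstable manifold of $b$, within $\eps$ of $b$, reaches $\sigma_a([-1,1])$ in time at most $C\log(1/\eps)$.
\item[(H4)] Every interval $I\subset[-9,9]$ has a point at distance at least $\eps_0|I|$ from $\Gamma_a$. For $\xi\in\Gamma_a\cap[-9,9]$ and $0<\rho\le1$, there is $\xi'\in\Gamma_a$ with $\eps_0\rho\le|\xi-\xi'|\le\rho$.
\item[(H5)] $A$ has an open neighbourhood $\mcl O\subset\R^n$ in which every point is $x=\sigma_a(\xi)$, with $|\xi|\le1$ and $|\xi|=\dist(\xi,\Gamma_a)\le C\dist(x,A)$. If Borel sets $S\subset\R^n$ and $S'\subset\mcl O$ satisfy
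\[
|\sigma_a^{-1}(S)\cap[-2,2]|\ge\theta\,|\sigma_a^{-1}(S')\cap[-1,1]|
\]
for all $a$, then $\vol S\ge c\,\theta\vol S'$.
\end{enumerate}
\end{lem}
\begin{proof}
The graph transform~\cite{HPS}, applied to holomorphic graphs, gives complex local stable and weak unstable manifolds of uniform size. Since $\dim E^s=1$, the flow on the stable manifolds can be linearized, and the linearizing coordinates at two points of one manifold differ by an affine map~\cite{KL,KS}. This gives (H1). For its second part, move the base point to $\sigma_a(\xi)$ and flow backwards.

The graphs in (H2) are the weak unstable manifolds. A common point of two of them would keep the backward orbits of $\sigma_a(\xi)$ and $\sigma_a(\xi')$ close for all time, whereas these orbits separate along the stable manifold. Property (H3) follows from the exponential growth of unstable discs and the density of weak unstable manifolds in $A$~\cite{FH}.

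By (H1) and compactness, (H4) need only be checked at unit scale. No $\Gamma_a$ contains an interval, since $\vol A=0$~\cite{BR}. By (H3), $\sigma_a([-1,1])$ meets fixed compact pieces of the weak unstable manifolds of two distinct periodic orbits, and these pieces are a positive distance apart. Finally, (H5) follows from (H2) and the absolute continuity of the stable foliation, whose conditional densities are bounded above and below~\cite{BR,FH}.
\end{proof}

Using (H4), choose points of $[-7,-6]$ and $[6,7]$ at distance at least $\eps_0$ from $\Gamma_a$. The part of $\Gamma_a$ between them is a Cantor set $K_a$, which we call the \emph{slice} at $a$. Let $\omega_a$ be its equilibrium measure. Its Green function is
\[
u_a(\zeta):=\int\log|\zeta-\xi|\,d\omega_a(\xi)-\log\capa K_a.
\]

\begin{lem}\label{lem:slice}
There is $\gamma\in(0,1)$ such that the following hold for $a\in A$, $\xi\in K_a\cap[-2,2]$ and $0<\rho\le1$.
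\begin{enumerate}
\item $\capa K_a\ge c$ and $u_a(\zeta)\le C\dist(\zeta,K_a)^\gamma$. Also $u_a(\xi+i\rho)$ increases with $\rho$ and is at least $c\rho$.
\item If $|\zeta-\xi|\le M\rho$, then $u_a(\zeta)\le C_Mu_a(\xi+i\rho)$. If also $\dist(\zeta,K_a)\ge\rho/M$, then $u_a(\zeta)\ge c_Mu_a(\xi+i\rho)$.
\item Let $w$ be subharmonic on $|\zeta-\xi|<3\rho$, with $w\le M$ there for some $M>0$, and $w\le0$ on $K_a$. Then
\[
w(\zeta)\le CM\frac{u_a(\zeta)}{u_a(\xi+i\rho)}\quad\text{for }|\zeta-\xi|\le2\rho.
\]
\end{enumerate}
\end{lem}
\begin{proof}
By (H4), $K_a$ is uniformly perfect, so the first two bounds follow from Theorem~\ref{thm:pot}. Since $K_a\subset\R$, the integral defining $u_a$ increases with $|\im\zeta|$. Since $u_a$ is positive and harmonic in the upper half plane, $u_a(\xi+i\rho)/\rho$ decreases with $\rho$. This proves 1). Monotonicity in $|\im\zeta|$ and Harnack's inequality give 2).

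For 3), use (H4) to pick a point in each of $\xi\pm(2\rho,3\rho)$ at distance at least $c\rho$ from $K_a$. On the circle having these points as a diameter, $u_a\ge c\,u_a(\xi+i\rho)$ by 2). Apply the maximum principle inside this circle and off $K_a$.
\end{proof}

\section{The Green Function of the Attractor Contracts Along Solutions}\label{sec:green}
We now compare $G$ with the functions $u_a$. We begin with a way to bound $G$ from below using local information.

\begin{lem}\label{lem:glue}
Let $x$ lie in a fixed bounded subset of $\R^n$, and let $B$ be the complex ball of fixed radius $r$ about $x$. Suppose $U$ is psh on $B$, $U\le M$ for some $M>0$, and $U\le0$ on $A\cap B$. Then $U(z)\le CM\,G(z)$ for all $z\in B$ with $\re z=x$.
\end{lem}
\begin{proof}
Let $X\supset A$ be a real cube. Its Green function satisfies $G_X(z)\ge c|\im z|$ on bounded sets. The function
\[
\tilde U(z):=U(z)-4Mr^{-2}\big(|\re z-x|^2-|\im z|^2\big)
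\]
is psh, since the subtracted term is pluriharmonic. At $\partial B$ its upper limit is at most $-3M+8M|\im z|/r$, which is less than $CM\,G_X$. So $\max\{\tilde U/(CM),G_X\}$ on $B$, extended by $G_X$, is psh on $\C^n$. It has logarithmic growth and is nonpositive on $A$. By Theorem~\ref{thm:pot} it is at most $G$. Finally, $\tilde U(z)\ge U(z)$ when $\re z=x$.
\end{proof}

\begin{lem}\label{lem:upper}
$G$ is continuous and psh, and is positive off $A$. After decreasing $\gamma$ if necessary,
\begin{align}
G(\sigma_a(\zeta))&\le Cu_a(\zeta)\quad\text{for }|\zeta|\le2,\label{Gu}\\
G(z)&\le C\dist(z,A)^\gamma\quad\text{for }z\in\C^n.\label{holder}
\end{align}
\end{lem}
\begin{proof}
Let $\deg p=d$ and $|p|\le1$ on $A$. Let $M$ be the maximum of $\log^+|p|$ on a fixed complex ball containing the images of all the $\sigma_a$. By Lemma~\ref{lem:slice},
\[
\log|p(\sigma_a(\zeta))|\le CMu_a(\zeta)\quad\text{for }|\zeta|\le2.
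\]
By (H5), $\log|p|\le M/2$ on a fixed real neighbourhood of $A$. This neighbourhood contains a real cube, so $M\le M/2+Cd$. Hence $M\le Cd$, which proves that $G$ is locally bounded, and also Eq.~\eqref{Gu}.

Eq.~\eqref{holder} now follows for real $z$ from (H5). If $z\in\C^n$ is at small distance $\delta$ from $a\in A$, apply the real bound on the real cube of side $\sqrt\delta$ centred at $a$. The Green function of this cube is $O(\sqrt\delta)$ at $z$, so $G(z)\le C\delta^{\gamma/2}$. The remaining claims follow from Theorem~\ref{thm:pot}.
\end{proof}

For the reverse comparison we transport $\omega_a$ along the graphs of (H2). Define the psh function
\[
U_a(y,\zeta):=\int\log|\zeta-\psi_\xi(y)|\,d\omega_a(\xi)-\log\capa K_a,
\]
so that $U_a(0,\zeta)=u_a(\zeta)$.

\begin{prop}\label{prop:lower}
For $\xi'\in K_a$ and $|y|\le1/2$,
\begin{equation}\label{leaf}
|U_a(y,\psi_{\xi'}(y))|\le C|y|.
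\end{equation}
If $\re z\in\sigma_a([-1,1])$, $|\im z|\le c$ and $0<\delta<1/2$, then
\begin{equation}\label{UG}
U_a(z)\le C\log(1/\delta)\,G(z)+C\delta+C|\im z|.
\end{equation}
\end{prop}
\begin{proof}
For $\xi\ne\xi'$ in $K_a$, the graphs are disjoint, so $\log(20/|\psi_\xi-\psi_{\xi'}|)$ is positive and pluriharmonic on $|y|<1$. Harnack's inequality gives
\[
\Big|\log\frac{|\psi_\xi(y)-\psi_{\xi'}(y)|}{|\xi-\xi'|}\Big|\le C|y|\log\frac{20}{|\xi-\xi'|}.
\]
Integrating against $d\omega_a(\xi)$, and using $u_a(\xi')=0$ and $\capa K_a\ge c$, proves Eq.~\eqref{leaf}.

Next we cancel the error $C|y|$. Let $\delta':=\max\{\delta,|y(z)|\}$, and note that $|y(z)|\le C|\im z|$. Put $J:=\lfloor\log_2(1/\delta')\rfloor$ and
\[
F(y):=\sum_{l=1}^{n-1}\sum_{j=0}^J2^{-j}\log\Big|\frac{\sin(2^jy_l)}{2^jy_l}\Big|.
\]
This function is psh and $F\le C(J+1)$ for $|y|<1$. For real $y$ every term is nonpositive. If $|y_l|\ge2^{-J}$, the term with $1\le2^j|y_l|<2$ is at most $-c|y_l|$. Hence $F(y)\le-c|y|+C\delta'$ for real $y$. Moreover $F\ge-C\delta'$ at $y(z)$, because $2^J|y(z)|\le1$.

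By Eq.~\eqref{leaf} and (H2), we can choose $C_1,C_2$ so that $U_a+C_1F-C_2\delta'$ is nonpositive on the part of $A$ in a complex ball of fixed radius about $\re z$. It is at most $C\log(1/\delta)$ on that ball. Lemma~\ref{lem:glue} gives Eq.~\eqref{UG}.
\end{proof}

The next result is the link between $G$ and the dynamics. The term $\Lambda|\im z|$ accounts for expansion in the unstable directions.

\begin{prop}\label{prop:contr}
Fix $\eta>0$ and a compact subset $\Omega'$ of the basin. For every large $D$ there are $m\ge1$ and $\Lambda$, with $e^m\le\Lambda\le(\log D)^C$, such that the following holds on the set $\{\re z\in\Omega',\ |\im z|\le1/\Lambda\}$. The maps $\phi_t$, $0\le t\le m$, are holomorphic and bounded by $C$, and
\begin{equation}\label{contr}
G(\phi_m(z))\le\tfrac\eta2G(z)+C/D+\Lambda|\im z|.
\end{equation}
\end{prop}
\begin{proof}
Enlarge $L$ so that it is a Lipschitz constant for $f$ on a complex neighbourhood of the forward orbits of $\Omega'$ and of the discs $\sigma_a$. Put $\Lambda:=e^{(L+\lambda+1)m}$, with $m$ large. By Gronwall's inequality the complex flow is defined and bounded as claimed, and $\dist(\phi_m(z),A)\le Ce^{-\lambda m}$. So $G(\phi_m(z))\le Ce^{-\gamma\lambda m}$. If $\re z\notin\mcl O$, then $G(z)\ge c$ and Eq.~\eqref{contr} follows.

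Otherwise $\re z\in\sigma_a([-1,1])$ for some $a$, and $z=(y,\zeta_0)$ with $|y|\le C|\im z|$. Consider the subharmonic function
\[
w(\zeta):=G(\phi_m(y,\zeta)),\qquad|\zeta|\le8.
\]
By (H1) and Eq.~\eqref{holder}, $w\le Ce^{-\gamma\lambda m}$. For $\xi\in K_a$, the function $y'\mapsto G(\phi_m(y',\psi_\xi(y')))$ is psh and bounded for $|y'|\le ce^{-Lm}$, and vanishes for real $y'$. Comparison with harmonic measure in a half disc bounds it by $Ce^{Lm}|y'|$. Thus $w\le Ce^{Lm}|y|$ on $K^y:=\{\psi_\xi(y):\xi\in K_a\}$.

The function $U_a(y,\cdot)$ is harmonic off $K^y$ and at least $c$ on $|\zeta|=8$. It is at least $-C|y|$ on $K^y$ by Eq.~\eqref{leaf}, and hence everywhere by Theorem~\ref{thm:pot}. The maximum principle gives
\[
w(\zeta_0)\le Ce^{-\gamma\lambda m}U_a(z)+Ce^{Lm}|\im z|.
\]
Now use Eq.~\eqref{UG} with $\delta=1/D$. Taking $m$ to be a large multiple of $\log\log D$ proves Eq.~\eqref{contr}.
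\end{proof}

\section{Converse SOS Lyapunov Functions That Resolve the Green Function}\label{sec:conv}
We next construct a Lyapunov function that grows like $e^{cDG}$, together with its certificate. The proof uses only Eq.~\eqref{holder}, Lemma~\ref{lem:glue} and Prop.~\ref{prop:contr}, and makes no further use of hyperbolicity.

\begin{thm}\label{thm:conv}
Under Assumption~\ref{ass}, for every large $D$ there are an integer $k\le D(\log D)^C$ and an SOS polynomial $V$ of degree at most $k$ such that
\begin{enumerate}
\item $1-V-\Lf V\in\mcl Q_k$.
\item $V(x)\ge D^{-C}e^{cDG(x)}-1$ for all $x\in\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
In Part 1 we find an SOS polynomial $H$ with the required growth. In Part 2 we express $H\circ\phi_m$ through the polynomials whose squares make up $H$. In Part 3 we average along the flow and complete the square.

Fix compact sets $\Omega\subset\Omega_1\subset\Omega_2\subset\Omega'$ in the basin, each in the interior of the next. Fix $R$ so that the forward orbit of $\Omega'$ lies in $\{|x|\le R-1\}$. Let $\mcl B:=\{z\in\C^n:|z|<4R\}$, and fix $\eta>0$ with $\eta G\le1/2$ on $\mcl B$. Take $m,\Lambda$ from Prop.~\ref{prop:contr}.

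\pt{Part 1 of the proof:} Since $G$ is finite, no nonzero polynomial vanishes on $A$. Choose $x_1,\dots,x_N\in A$ maximizing the modulus of the Vandermonde determinant for degree $D$, where $N=\binom{n+D}{n}$. Their Lagrange polynomials $e_j$ satisfy $|e_j|\le1$ on $A$. Put
\[
H:=\sum_je_j^2.
\]
For $Q$ holomorphic on $\mcl B$, let $\|Q\|^2:=\int_{\mcl B}|Q|^2e^{-2\eta DG}$, and let $TQ$ be its Taylor polynomial of degree $D$ at $0$. The mean value inequality gives $|Q|\le Ce^{D/2}\|Q\|$ for $|z|\le3R$. On balls of radius $D^{-1/\gamma}$, together with Eq.~\eqref{holder}, it gives $|Q|\le D^C\|Q\|$ on $A$. The Taylor remainder on $|z|\le R$ gains a factor $3^{-D}$. Therefore, for $|z|\le R$,
\begin{align}\label{taylor}
\Big|Q(z)-\sum_jTQ(x_j)e_j(z)\Big|&\le Ce^{-D/2}\|Q\|,\\ \nonumber
|TQ(x_j)|&\le D^C\|Q\|.
\end{align}
For real $x$ with $|x|\le R$, Theorem~\ref{thm:OT}, applied to the single point $x$, gives $Q$ with $Q(x)=e^{\eta DG(x)}$ and $\|Q\|\le C$. By Eq.~\eqref{taylor},
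\begin{equation}\label{Hlow}
H(x)\ge D^{-C}e^{2\eta DG(x)}.
\end{equation}

\pt{Part 2 of the proof:} Fix a smooth $\varrho\ge0$ on $\R^n$ that vanishes near $\Omega_2$ and equals $1$ outside $\Omega'$. For large $\Lambda$ the function $\varrho(\re z)+\Lambda^2|\im z|^2$ is psh. So the set $\mcl T$ on which it is less than $1$ is pseudoconvex.

Let $q:=\frac12e^mH\circ\phi_m$. By Eqs.~\eqref{BW} and~\eqref{contr},
\[
|q(z)|\le D^C\exp\big(\eta DG(z)+2D\Lambda|\im z|\big)\quad\text{on }\mcl T.
\]
Apply Theorem~\ref{thm:OT} on $\mcl B\times\mcl T$, with the subspace $\{z=z'\}$ and the psh weight $2\eta DG(z)+4D\Lambda|\im z'|$. We obtain a holomorphic $Q(z,z')$ with $Q(z,z)=q(z)$ and weighted norm at most $D^C$. Let
\[
\mcl T':=\{\re z'\in\Omega_2,\ |\im z'|\le1/(2\Lambda)\}.
\]
The mean value inequality in $z'$, on balls of radius $1/(D\Lambda)$, gives
\[
\|Q(\cdot,z')\|\le D^Ce^{2D\Lambda|\im z'|}\quad\text{for }z'\in\mcl T'.
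\]
Define $a_j(z')$ to be the value of $T[Q(\cdot,z')]$ at $x_j$. It is holomorphic in $z'$. By Eq.~\eqref{taylor}, $|a_j|\le e^{CD}$ on $\mcl T'$, while on $\Omega_2$
\begin{equation}\label{div}
|a_j|\le D^C,\qquad e^mH\circ\phi_m=2\sum_ja_je_j+O(1).
\end{equation}
Replacing $a_j(z')$ by $\frac12\big(a_j(z')+\overline{a_j(\bar z')}\big)$, we may assume $a_j$ is real at real points.

\pt{Part 3 of the proof:} The function $\hat V:=\int_0^me^tH\circ\phi_t\,dt$ satisfies
\[
\Lf\hat V+\hat V=e^mH\circ\phi_m-H.
\]
The functions $a_j$ and $e_j\circ\phi_t$ are bounded by $e^{CD}$ on $\mcl T'$. Let $\Pi$ be the operator of Lemma~\ref{lem:approx}, with $C_0$ large, and put
\[
V_1:=\int_0^me^t\sum_j\big(\Pi(e_j\circ\phi_t)\big)^2dt,\qquad\tilde a_j:=\Pi a_j.
\]
Then $V_1$ is SOS, since its Gram matrix is an integral of positive semidefinite matrices. It has degree at most $CD\Lambda$, and is within $1$ of $\hat V$ in $C^1(\Omega_1)$. Consider the polynomial
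\[
p_1:=\Lf V_1+V_1+\sum_j(e_j-\tilde a_j)^2.
\]
By Eq.~\eqref{div}, $p_1=\sum_j\tilde a_j^2+O(1)$ on $\Omega_1$. Hence $|p_1|\le D^C$ there. By Lemma~\ref{lem:bounded}, there is $B$ with $1\le B\le D^C$ and $B-p_1\in\mcl Q_{CD\Lambda}$. Setting $V:=V_1/B$ gives
\[
B(1-V-\Lf V)=(B-p_1)+\sum_j(e_j-\tilde a_j)^2,
\]
which proves 1).

For $x\in\Omega$ and $0\le t\le1$, apply Lemma~\ref{lem:glue} to $G\circ\phi_{-t}$ near $\phi_t(x)$. This gives $G(x)\le CG(\phi_t(x))$. Since $V_1\ge\int_0^1H\circ\phi_t\,dt-1$ on $\Omega$, Eq.~\eqref{Hlow} proves 2).
\end{proof}

\section{No Polynomial Lyapunov Function Does Substantially Better}\label{sec:low}
Eq.~\eqref{BW} limits how large $V$ can be near $A$, but it does not stop $V$ from exceeding $1$ there. The obstruction comes from the Lyapunov inequality, which keeps $1-V$ from being very small on any piece of $A$.

\begin{thm}\label{thm:low}
Under Assumption~\ref{ass}, let $d$ be large and $1/d\le t\le d^{-1/2}$. Every real polynomial $V$ of degree at most $d$ with $\Lf V\le1-V$ on $A$ satisfies $A\subset S(V)$ and
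\[
\vol S(V)\ge(dt\log d)^{-C}v(t).
\]
\end{thm}
\begin{proof}
At a maximum of $V$ on the invariant set $A$ we have $\Lf V=0$. So $W:=1-V$ is nonnegative on $A$, and
\begin{equation}\label{slow}
W(\phi_\tau(x))\ge e^{-\tau}W(x)\quad\text{for }x\in A,\ \tau\ge0.
\end{equation}
If $W$ vanishes on $A$, then $W\equiv0$ and $S(V)=\Omega$. Otherwise scale $W$ so that $\max_AW=1$. This changes neither Eq.~\eqref{slow} nor the set $\{W\ge0\}$.

\pt{Part 1 of the proof:} We bound $W$ from below. By Eqs.~\eqref{BW} and~\eqref{holder} and Cauchy's estimate, $W\ge1/2$ within distance $d^{-C}$ of a point where $\max_AW$ is attained. By (H3) and Eq.~\eqref{slow}, every $\sigma_b([-1,1])$ contains a point of $A$ at which $W\ge d^{-C}$. By (H1) and Eq.~\eqref{slow}, it follows that
\begin{equation}\label{flat}
\max_{|\xi'-\xi|\le\rho}W(\sigma_a(\xi'))\ge(\rho/d)^C
\end{equation}
for all $\xi\in K_a$ and $0<\rho\le1/20$, where $\xi'$ is real.

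\pt{Part 2 of the proof:} We count zeros. Put $t':=C_3t\log d$, with $C_3$ to be chosen. For $\xi\in K_a\cap[-3/2,3/2]$, define $\rho_\xi$ by $u_a(\xi+i\rho_\xi)=t'$, and let $I_\xi:=[\xi-\rho_\xi,\xi+\rho_\xi]$. By Lemma~\ref{lem:slice}, $d^{-C}\le\rho_\xi\le Ct'$.

By Eqs.~\eqref{BW} and~\eqref{Gu} and Lemma~\ref{lem:slice}, $|W\circ\sigma_a|\le e^{Cdt'}$ on the disc $|\zeta-\xi|\le4\rho_\xi$. Apply Jensen's formula, centred at a maximizer in Eq.~\eqref{flat}, with radii $2\rho_\xi$ and $3\rho_\xi$. It shows that $W\circ\sigma_a$ has at most $k:=Cdt'$ zeros in $I_\xi$. Thus $\sigma_a^{-1}(S(V))\cap I_\xi$ is a union of at most $k+1$ intervals, which cover $\Gamma_a\cap I_\xi$.

Applying (H4) $j$ times gives $2^j$ points of $\Gamma_a\cap I_\xi$ with mutual distances at least $(\eps_0/8)^j\rho_\xi$. For the least $j$ with $2^j>k+1$, two of these points lie in the same interval. Hence
\begin{equation}\label{local}
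|\sigma_a^{-1}(S(V))\cap I_\xi|\ge k^{-C}|I_\xi|.
\end{equation}

\pt{Part 3 of the proof:} We sum these bounds. Suppose $|\xi'|\le1$ and $G(\sigma_a(\xi'))\le t$. Eq.~\eqref{UG} with $\delta=1/d$ gives $u_a(\xi')\le Ct\log d$. Let $\xi$ be a nearest point of $K_a$ to $\xi'$. By Lemma~\ref{lem:slice}, $u_a(\xi+i|\xi-\xi'|)\le Ct\log d$. So, for $C_3$ and $d$ large, $|\xi|\le3/2$ and $\xi'\in I_\xi$.

The intervals $I_\xi$ therefore cover all such $\xi'$. By Vitali's covering lemma and Eq.~\eqref{local}, the hypothesis of (H5) holds with $S=S(V)$, $S'=\{x\in\Omega:G(x)\le t\}$ and $\theta=ck^{-C}$.
\end{proof}

\section{Determinant Maximization is Optimal up to Logarithmic Factors}\label{sec:det}
We can now analyse Opt.~\eqref{sdp}. The result applies to approximate solutions, so the supremum need not be attained.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, fix $\alpha>0$. There is $C$ such that, for all large $d$, the optimal value of Opt.~\eqref{sdp} is finite and positive. If $V_d$ is feasible and its determinant is at least half this value, then
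\begin{equation}\label{incl}
A\subset S(V_d)\subset\{x\in\Omega:G(x)\le(\log d)^C/d\},
\end{equation}
and Eq.~\eqref{main} holds. In particular,
\[
\vol S(V_d)\le(\log d)^{2C}E_d.
\]
\end{thm}
\begin{proof}
\pt{Proof of feasibility:} Since $G\ge c$ on $\partial\Omega$, Theorem~\ref{thm:conv} with one fixed large $D$ gives a polynomial $V_0$ exceeding $3(1+\alpha)$ on $\partial\Omega$. By Theorem~\ref{thm:put}, applied to $\pm g_\Omega$, the polynomial $V_0-3(1+\alpha)$ is an SOS plus a multiple of $g_\Omega$.

Take $V$ from Theorem~\ref{thm:conv} with $D=\lfloor d/(\log d)^{C}\rfloor$, so that $k\le d$. Put
\[
V':=\tfrac13V+\tfrac13V_0+\eps\,z_d^Tz_d.
\]
By the last statement of Lemma~\ref{lem:bounded}, $\frac13-\eps(1+\Lf)(z_d^Tz_d)\in\mcl Q_{3d}$ for small $\eps>0$. So $V'$ is feasible, with a Gram matrix $P'\succ0$. The feasible matrices form a bounded set, since every feasible polynomial is at most $1$ on $A$, and the vectors $z_d(x)$, $x\in A$, span the whole space.

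\pt{Proof of the inclusions:} The first inclusion is part of Theorem~\ref{thm:low}. Let $P$ be the Gram matrix of $V_d$, let $N=\binom{n+d}{n}$ be its size, and let $\ell$ be the largest eigenvalue of $P^{-1}P'$. The feasible set is convex, so
\begin{align*}
2\det P&\ge\det\big((1-\tfrac1N)P+\tfrac1NP'\big)\\
&\ge(1-\tfrac1N)^{N-1}\frac{\ell}{N}\det P\ge\frac{\ell}{eN}\det P.
\end{align*}
Hence $V\le3V'\le6eNV_d$ everywhere. On $S(V_d)$, Theorem~\ref{thm:conv} then gives $G\le C(\log d)/D$. This proves Eq.~\eqref{incl}.

\pt{Proof of the volume bounds:} The first inequality in Eq.~\eqref{main} is Theorem~\ref{thm:low} at degree $2d$ with $t=1/d$. The second is the definition of $E_d$.

For the third, let $C_4$ be the constant in Eq.~\eqref{incl}, and put $t:=(\log d)^{C_4}/d$ and $d':=\lceil d(\log d)^{C_4+1}\rceil$. Eq.~\eqref{incl} gives $\vol S(V_d)\le v(t)$ and $\vol S(V_{d'})\le v(1/d)$. Theorem~\ref{thm:low}, applied to $V_{d'}$, gives $v(t)\le(\log d)^C\vol S(V_{d'})$. These three bounds complete the proof.
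\end{proof}

\section{The Exact Exponent of Convergence}\label{sec:exp}
It remains to compute $v(t)$. For $a\in A$ and $T\ge0$, put
\[
b_T(a):=-\log u_{\phi_T(a)}(i\,r_T(a)).
\]
For an ergodic probability measure $\mu$ of the flow on $A$, let $h(\mu)$ be its entropy, and define the $\mu$-almost everywhere limits
\[
\chi(\mu):=\lim_{T\to\infty}\frac{-\log r_T(a)}{T},\qquad\beta(\mu):=\lim_{T\to\infty}\frac{b_T(a)}{T}.
\]
The existence of the second limit is shown below. By Lemma~\ref{lem:slice}, $\beta\ge\gamma\chi\ge\gamma\lambda$.

Let $s:=\sup_\mu h(\mu)/\chi(\mu)$, which is the classical expression for the dimension of the slices~\cite{MM}. We have $s>0$ since $A$ has positive entropy, and $s<1$ since $A$ does not attract the reversed flow~\cite{BR}.

\begin{thm}\label{thm:exp}
Under Assumption~\ref{ass}, let $V_d$ be as in Theorem~\ref{thm:main} and $\kappa$ as in Eq.~\eqref{kappa}. Then:
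\begin{enumerate}
\item $E_d$ and $\vol S(V_d)$ are both $d^{-\kappa+o(1)}$ as $d\to\infty$.
\item $1-s<\kappa\le(1-s)/s$.
\item If every $\Gamma_a$ is covered by $N$ intervals of length $\theta\le\theta_N$, then $\kappa\ge c_N(1-s)\log(1/\theta)$. Here $\theta_N,c_N>0$ depend only on $N$.
\end{enumerate}
\end{thm}
\begin{proof}
\pt{Part 1 of the proof:} We show that $b_T$ is nearly a time integral. By (H1), $u_a(\zeta)$ and $u_{\phi_T(a)}(\pm r_T(a)\zeta)$ have the same zeros in $|\zeta|<3$. Applying Lemma~\ref{lem:slice} to each of them gives
\begin{equation}\label{self}
u_{\phi_T(a)}(\pm r_T(a)\zeta)\asymp e^{-b_T(a)}u_a(\zeta)\quad\text{for }|\zeta|\le2.
\end{equation}
Consequently $b_{T+T'}=b_T+b_{T'}\circ\phi_T+O(1)$.

If the two cut points defining $K_a$ are held fixed, then $K_a$ is locally continuous in $a$ in the Hausdorff metric, by (H2). So is $u_a$, by its H\"older bound and the maximum principle. Changing the cut points changes $u_a$ by a bounded factor on $|\zeta|\le2$, by Lemma~\ref{lem:slice}. A partition of unity therefore gives a continuous function $\tilde b_\tau$ with $|\tilde b_\tau-b_\tau|\le C$, where $C$ is independent of $\tau$.

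Given $\eps>0$, take $\tau$ large and put $\Psi:=\tilde b_\tau/\tau$. Splitting $[0,T]$ into blocks of length $\tau$, and averaging over the position of the first block, gives
\begin{equation}\label{add}
\Big|b_T(a)-\int_0^T\Psi(\phi_t(a))\,dt\Big|\le\eps T+C_\eps.
\end{equation}
By the ergodic theorem, $\beta(\mu)$ exists and $|\beta(\mu)-\int\Psi\,d\mu|\le\eps$.

\pt{Part 2 of the proof:} We show that $v(t)=t^{\kappa+o(1)}$. Let $B_k(a,\delta)$ be the set of points whose orbits stay within $\delta$ of the orbit of $a$ during $[0,k]$. Take $\delta$ small in terms of $\eps$. Constant factors in this part may depend on $\eps$ and $\delta$, but the constants in $O(\eps)$ do not.

By uniform continuity and Eq.~\eqref{add}, both $b_k$ and $\log r_k$ vary by at most $O(\eps)k+C$ on $A\cap B_k(a,C\delta)$. By Theorem~\ref{thm:erg} and Liouville's formula,
\begin{equation}\label{bowen}
\vol\phi_k(B_k(a,\delta))\asymp r_k(a)e^{O(\eps)k},
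\end{equation}
and likewise with $2\delta$ in place of $\delta$.

For the upper bound, let $x\notin A$ be close to $A$. By (H5) and (H1), $x=\phi_k(\sigma_a(\xi))$ for some integer $k\ge0$, where $\sigma_a(\xi)\in B_k(a,\delta)$ and $\dist(\xi,\Gamma_a)\ge c$. Eqs.~\eqref{self} and~\eqref{UG} give $G(x)\ge ce^{-b_k(a)}/(k+1)$. Let $F_k\subset A$ be a maximal $(k,\delta)$-separated set. For $0<q<\kappa$, Eq.~\eqref{bowen} gives
\[
\int_\Omega G^{-q}\,dx\le C+C\sum_ke^{O(\eps)k}\sum_{a\in F_k}r_k(a)e^{qb_k(a)}.
\]
By Eq.~\eqref{add} and Theorem~\ref{thm:erg}, the exponential growth rate of the inner sum is at most
\[
\sup_\mu(h-\chi+q\beta)+O(\eps)\le-(\kappa-q)\gamma\lambda+O(\eps).
\]
For small $\eps$ the integral is finite, so $v(t)\le Ct^q$.

For the lower bound, fix an ergodic $\mu$. For small $\delta$ and large $k$, Theorem~\ref{thm:erg} gives at least $e^{k(h(\mu)-\eps)}$ points $a$ that are $(k,2\delta)$-separated, and for which $-k^{-1}\log r_k(a)$ and $k^{-1}b_k(a)$ are within $\eps$ of $\chi(\mu)$ and $\beta(\mu)$. The sets $\phi_k(B_k(a,\delta))$ are disjoint. By Eq.~\eqref{bowen}, their union $Y_k$ satisfies
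\[
\vol Y_k\ge ce^{k(h(\mu)-\chi(\mu)-O(\eps))}.
\]
By (H5), each point of $B_k(a,\delta)$ lies on $\sigma_{a'}([-1,1])$ for some $a'\in A\cap B_k(a,C\delta)$. So Eqs.~\eqref{Gu} and~\eqref{self} give $G\le Ce^{-k(\beta(\mu)-O(\eps))}$ on $Y_k$. Letting $\eps\to0$ and optimizing over $\mu$ gives $v(t)\ge t^{\kappa+o(1)}$. With Theorem~\ref{thm:main}, this proves 1).

\pt{Part 3 of the proof:} We prove 2). On $Y_k$ we also have $\dist(\cdot,A)\le Ce^{-k(\chi(\mu)-O(\eps))}$. Hence, for $0<s'<s$ and small $\rho$, the $\rho$-neighbourhood of $A$ has volume at least $\rho^{1-s'}$. Each of its points outside $S(V_d)$ is within $\rho$ of $\{V_d=1\}$. By Theorem~\ref{thm:tube},
\[
\rho^{1-s'}\le\vol S(V_d)+Cd\rho.
\]
Choosing $\rho^{-s'}=2Cd$ gives $\vol S(V_d)\ge cd^{-(1-s')/s'}$. So $\kappa\le(1-s)/s$.

For the other bound, suppose that
\begin{equation}\label{growth}
u_a(i\rho)\ge c\rho^{\nu}\quad\text{for all }a\in A,\ 0<\rho\le1.
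\end{equation}
Then $\beta\le\nu\chi$, so $\kappa\ge(1-s)/\nu$. We show that Eq.~\eqref{growth} holds with some $\nu<1$. The Poisson representation gives
\[
\frac{u_a(i\rho)}{\rho}\ge\frac1\pi\int_\R\frac{u_a(\xi)}{\xi^2+\rho^2}\,d\xi.
\]
By (H4) and Lemma~\ref{lem:slice}, each $[2^{-l-1},2^{-l}]$ contains an interval of length $c2^{-l}$ on which $u_a\ge c\,u_a(i2^{-l})$. Thus $m_j:=2^ju_a(i2^{-j})$ satisfies $m_j\ge c\sum_{l<j}m_l$. So $m_j$ grows geometrically, as required.

\pt{Part 4 of the proof:} We prove 3). By (H1), for every $\rho\le1$ the set $\rho^{-1}K_a\cap(-3,3)$ is covered by $N$ intervals of length $\theta$. For small $\theta$ this leaves gaps of relative size at least $1/(4N)$. So, at $\xi=0$, the constant in the third statement of Lemma~\ref{lem:slice} depends only on $N$.

Let $p$ be the monic polynomial whose roots are the midpoints of these intervals. Apply that statement to
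\[
w(\zeta):=\log\frac{|p(\zeta/\rho)|}{20^N\theta},\qquad M:=\log(1/\theta).
\]
For small $\theta$ we have $w\ge M/4$ at $\zeta=i\rho\theta^{1/(2N)}$. Hence $u_a(i\rho\theta^{1/(2N)})\ge c_Nu_a(i\rho)$. Iterating gives Eq.~\eqref{growth} with $\nu=C_N/\log(1/\theta)$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For transitive hyperbolic strange attractors of polynomial ODEs with a one-dimensional stable direction, determinant maximization minimizes sublevel set volume up to a power of $\log d$, among all polynomial solutions of Eq.~\eqref{lyap} of the same degree. The accuracy is set by the Green function of the attractor, and the exponent is given by Eq.~\eqref{kappa}. This exponent is large when the slices are uniformly thin.

The results are asymptotic, assume exact arithmetic, and have constants that we have not computed. They do not cover stable bundles of higher dimension. Nor do they cover the Lorenz attractor, which contains an equilibrium. Theorem~\ref{thm:exp} suggests an explanation for the thin sets observed in~\cite{JP}, but does not prove one. The inclusion~\eqref{incl} would extend to that case if Eqs.~\eqref{holder} and~\eqref{contr} were established for it.

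\section{Appendix A: Quoted Results}

\begin{thm}[Potential theory]\label{thm:pot}
\mbox{}
\begin{enumerate}
\item \cite{Kli} $G$ is the supremum of the psh functions $U$ on $\C^n$ with $U\le0$ on $A$ and $U(z)\le\log(1+|z|)+O(1)$. It is positive off the real compact set $A$. If it is continuous at each point of $A$, it is continuous and psh on $\C^n$.
\item \cite{Ran} If $\nu$ is a finite positive measure of compact support in $\C$, and $\int\log|\zeta-\xi|\,d\nu(\xi)\ge M$ on its support, then this bound holds on all of $\C$.
\item \cite{Lit} A uniformly perfect compact set $K\subset\C$ has positive capacity, and its Green function is at most $C\dist(\cdot,K)^\gamma$. The bounds depend only on the diameter of $K$ and its constant of uniform perfectness.
\end{enumerate}
\end{thm}

\begin{thm}[Ohsawa--Takegoshi~\cite{OT}]\label{thm:OT}
Let $\mcl D\subset\C^k$ be bounded and pseudoconvex, $\Phi$ psh on $\mcl D$, and $Z$ a complex affine subspace. Every holomorphic $q$ on $\mcl D\cap Z$ of finite weighted norm has a holomorphic extension $Q$ with
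\[
\int_{\mcl D}|Q|^2e^{-\Phi}\le C\int_{\mcl D\cap Z}|q|^2e^{-\Phi},
\]
where $C$ depends only on $k$ and a bound on the diameter of $\mcl D$.
\end{thm}

\begin{thm}[Putinar~\cite{Put}]\label{thm:put}
Let $g_1,\dots,g_l$ be polynomials with $\{g_1\ge0\}$ compact. A polynomial that is positive wherever all $g_j\ge0$ equals $s_0+\sum_js_jg_j$ for some SOS polynomials $s_j$.
\end{thm}

\begin{thm}[Ergodic theory]\label{thm:erg}
Call $F\subset A$ $(k,\delta)$-separated if $a'\notin B_k(a,\delta)$ for all distinct $a,a'\in F$.
\begin{enumerate}
\item \cite{BR} For each small $\delta$, $\vol B_k(a,\delta)\asymp|\det(D\phi_k|_{E^u(a)})|^{-1}$, uniformly in $k$ and $a\in A$.
\item \cite{FH} For continuous $\Psi$ and $(k,\delta)$-separated sets $F_k$, the sums $\sum_{a\in F_k}\exp\int_0^k\Psi(\phi_t(a))\,dt$ have exponential growth rate at most $\sup_\mu(h(\mu)+\int\Psi\,d\mu)$.
\item \cite{BK} For ergodic $\mu$, $\eps>0$, small $\delta$ and all large $k$, every set of $\mu$-measure at least $1/2$ contains a $(k,\delta)$-separated set of at least $e^{k(h(\mu)-\eps)}$ points.
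\end{enumerate}
\end{thm}

\begin{thm}[Wongkew~\cite{Won}]\label{thm:tube}
Within a fixed ball, the points at distance at most $\rho$ from the zero set of a nonzero real polynomial of degree $d$ have volume at most $Cd\rho$.
\end{thm}

\section{Appendix B: Approximation and SOS Bounds}
The first lemma is a version of Bernstein's approximation theorem.

\begin{lem}\label{lem:approx}
Fix $C_0>0$ and compact sets $\Omega_1\subset\Omega_2\subset\R^n$, with $\Omega_1$ in the interior of $\Omega_2$. Let $1\le\Lambda\le D$ and $\mcl T'=\{\re z\in\Omega_2,\ |\im z|\le1/(2\Lambda)\}$. There is a continuous linear map $\Pi$, from functions $F$ holomorphic near $\mcl T'$ and real at real points, to real polynomials of degree at most $CD\Lambda$, such that
\[
\|F-\Pi F\|_{C^1(\Omega_1)}\le e^{-C_0D}\max_{\mcl T'}|F|.
\]
\end{lem}
\begin{proof}
Assume $\max_{\mcl T'}|F|=1$. For each $k$ there is a cutoff $\vartheta$, equal to $1$ near $\Omega_1$ and supported in a fixed compact subset of the interior of $\Omega_2$, whose derivatives of order $j\le k$ are at most $(Ck)^j$~\cite[Sec.~1.4]{Hor}. By Cauchy's estimates, those of $\vartheta F$ are at most $(Ck\Lambda)^j$. The same holds after substituting $x_l=R\cos\theta_l$, where $\Omega_2\subset[-R,R]^n$. So the Chebyshev coefficient of $\vartheta F$ with multi-index $\nu$ is at most $(Ck\Lambda/|\nu|)^k$. Take $k$ to be a large multiple of $D$, and truncate the series at a large multiple of $k\Lambda$.
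\end{proof}

The second lemma uses a univariate cutoff, in the spirit of~\cite{BM}.

\begin{lem}\label{lem:bounded}
Let $\Omega_1$ be a compact neighbourhood of $\Omega$, and let $p$ be a real polynomial of degree at most $k$, with $k\ge2$. If $|p|\le1$ on $\Omega_1$, then $k^C-p\in\mcl Q_{Ck}$. Without any bound on $p$, we have $M-p\in\mcl Q_{k+C}$ for some $M$.
\end{lem}
\begin{proof}
Choose $X=[-R,R]^n$ containing $\Omega_1$ in its interior. By Theorem~\ref{thm:put}, $R^2-x_l^2\in\mcl Q_C$. Call a polynomial $a$ of degree $O(k)$ \emph{certified} if $1-a^2\in\mcl Q_{O(k)}$. Convex combinations of certified polynomials are certified, since a variance is SOS. So are products of boundedly many of them, since
\begin{equation}\label{prod}
1-a^2b^2=(1-a^2)+a^2(1-b^2).
\end{equation}
For the Chebyshev polynomials $T_j$, the polynomial $1-T_j(t)^2$ is $1-t^2$ times a square. So each $T_j(x_l/R)$ with $j=O(k)$ is certified. If $a$ has degree $O(k)$ and $|a|\le1$ on $X$, the moduli of its Chebyshev coefficients sum to at most $k^C$. Hence $k^{-C}a$ is certified.

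Now suppose $|p|\le1$ on $\Omega_1$. Then $|p|\le M_1:=e^{Ck}$ on $X$. Also $g_\Omega\le-\delta$ on $X\setminus\Omega_1$ for some $\delta>0$. Fix $t_1>\max_X|g_\Omega|$. A Bernstein polynomial $\vartheta$ of degree $O(k)$, taken from a step function, maps $[-t_1,t_1]$ into $[0,1]$, with $\vartheta\le1/M_1$ on $[-t_1,-\delta]$ and $1-\vartheta\le1/M_1$ on $[0,t_1]$. Write
\[
p=p\,\vartheta(g_\Omega)+(p/M_1)\,\vartheta_1(g_\Omega),\qquad\vartheta_1:=M_1(1-\vartheta).
\]
Both $p\,\vartheta(g_\Omega)$ and $p/M_1$ are bounded by $1$ on $X$. Since $|\vartheta_1|\le1$ on $[0,t_1]$, the Markov--Luk\'acs theorem writes $1-\vartheta_1^2$ as a combination of $1$, $t$ and $t_1-t$, with SOS coefficients of degree $O(k)$. As $t_1-g_\Omega\in\mcl Q_C$, the polynomial $\vartheta_1(g_\Omega)$ is certified. Therefore $a:=k^{-C}p$ is certified, and $2(1-a)=(1-a^2)+(1-a)^2$ proves the first claim.

For the second claim, Eq.~\eqref{prod} gives $R^{2|\nu|}-x^{2\nu}\in\mcl Q_{2|\nu|+C}$ for every multi-index $\nu$. Write each monomial of $p$ as $x^\nu x^{\nu'}$ with $|\nu|,|\nu'|\le\lceil k/2\rceil$, and use that $x^{2\nu}+x^{2\nu'}\pm2x^\nu x^{\nu'}$ is a square.
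\end{proof}

\end{document}
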